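# Exact Rényi Common Information of Orders Below One: Lower Bounds and a Phase Transition for Doubly Symmetric Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact Rényi common information of order $\alpha$ is the least Rényi entropy rate of a common variable from which two terminals can generate a memoryless source exactly. It is the exact common information at $\alpha=1$ and the exponent of the nonnegative rank at $\alpha=0$. We study how far the formulas known at the first endpoint extend toward the second. We prove a single-letter lower bound for every finite source and every $\alpha\in[1/2,1)$. For each source with full support, the bound is tight on a source-dependent interval $[\alpha_0,1)$. For the doubly symmetric binary source (DSBS) with crossover probability $\epsilon\in(0,1/2)$, it equals $\log(2-2\epsilon)+2D_{1/\alpha}(a\|\epsilon)$, where $a=(1-\sqrt{1-2\epsilon})/2$. A second lower bound shows that this expression cannot remain exact down to order zero, so a phase transition occurs at some order $\alpha_c\in(0,1)$. We do not determine $\alpha_c$, but we prove $\rho/3\le 1-\alpha_c\le 3/\log(1/\rho)$ when the correlation $\rho=1-2\epsilon$ is sufficiently small.

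## I. Introduction

Two terminals that cannot communicate need common randomness to generate correlated sequences. Wyner [1] found the least rate under a relative entropy criterion. Kumar, Li, and El Gamal [2] required the target distribution to be generated exactly, and charged the Shannon entropy of the common variable. Yu and Tan [3] showed that this exact common information equals the rate needed for approximation in the Rényi divergence of order $\infty$, and computed it for the DSBS. Yu [4] then completed the evaluation for the DSBS at all positive divergence orders. The same auxiliary variable, Wyner's, is optimal throughout. More recently, Yu [5] proved a single-letter formula for the exact common information of every finite source.

Section III of [4] compares these quantities with the nonnegative rank. The link is the exact Rényi common information [6], which charges the Rényi *entropy* of order $\alpha$ of the common variable. For a dependent DSBS, its value is $\log 2$ at $\alpha=0$. At $\alpha=1$ it is the largest of the positive-order rates in [4, Theorem 2]. To our knowledge, it has not been determined for this source at any order in between, apart from the trivial noiseless case.

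### A. Our Contributions

We show that the formulas of [3]–[5] extend some distance into this range, but not across it.

1. For every finite source and $\alpha\in[1/2,1)$, we prove a single-letter lower bound that holds at every blocklength. For a source with full support, it is asymptotically tight for all $\alpha$ sufficiently close to one.
2. For the DSBS with $\epsilon\in(0,1/2)$, we evaluate the bound and give an explicit interval on which it is tight. If an arbitrarily small multiplicative error is allowed, it is tight on all of $[1/2,1)$.
3. For the same source, we prove a second lower bound that forces a phase transition in $\alpha$. For fixed $\alpha\in(0,1)$ and correlation $\rho\to0$, exact synthesis costs $\rho^{\alpha+o(1)}$, whereas synthesis with any fixed multiplicative error costs $O(\rho)$.

Our first bound is a weighted covering version of the self-scaled bound of Fawzi and Parrilo [7] on the nonnegative rank. To tensorize it, we borrow from [5] the idea of conditioning the two terminals in opposite orders. The achievability proof combines truncated random coding with separate treatment of a small remainder, as in [3]. Our additional task is to make the remainder exponentially small without increasing the rate. The divergence of order $1/\alpha$ also governs exact sampling with free shared randomness, as shown by Hill, Alajaji, and Linder [8].

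### B. Notations

Alphabets are finite and logarithms are natural. We write $\bar t=1-t$ and, throughout, $s=1-\alpha$. The Rényi entropy is $H_\alpha(W)=\frac1s\log\sum_wP_W(w)^\alpha$. The binary Rényi divergence is
$$D_p(u\|v)=\frac1{p-1}\log\left(u^pv^{1-p}+\bar u^p\bar v^{1-p}\right),$$
and $D=D_1$ is its limit at $p=1$.

We regard joint distributions as matrices. Inequalities between matrices are entrywise, $|A|$ is the sum of the entries of $A$, and $\langle A,B\rangle=\sum_{x,y}A(x,y)B(x,y)$. A *product matrix* has the form $fg^\top$ with $f,g\ge0$. The smallest entry of $\pi$ is $\pi_{\min}$, and $\pi$ has *full support* if $\pi_{\min}>0$.

### C. Problem Formulation

Let $\pi$ be a distribution on $\mathcal X\times\mathcal Y$. A synthesis code consists of a finite random variable $W$ and two channels $P_{X^n|W}$ and $P_{Y^n|W}$, applied independently. Equivalently, its output distribution is a sum $P=\sum_wA_w$ of product matrices with $|A_w|=P_W(w)$. For $\alpha\in(0,1)$ and $\delta\ge0$, let
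$$G^\delta_\alpha(\pi^{\otimes n}):=\inf\left\{H_\alpha(W):\ e^{-\delta}\pi^{\otimes n}\le P\le e^{\delta}\pi^{\otimes n}\right\}.$$
The constraint controls the divergences of orders $+\infty$ and $-\infty$ from [4] simultaneously. Exact synthesis corresponds to $G_\alpha:=G_\alpha^0$. Our subject is the rate
$$\overline G_\alpha(\pi):=\lim_{n\to\infty}\frac1nG_\alpha(\pi^{\otimes n}),$$
which exists by subadditivity.

## II. Main Results

Call $K$ an *atom* of $\pi$ if
$$K(x,y)=\big(P(x)Q(y)\big)^{\alpha}B(x,y)^{1-\alpha} \tag{1}$$
for distributions $P,Q$ and a product matrix $B\le\pi$. Define
$$\Phi_\alpha(\pi):=\min\Big\{\sum_{w\in\mathcal W}c_w:\ c_w\ge0,\ K_w\text{ atoms},\ \sum_wc_wK_w\ge\pi\Big\} \tag{2}$$
and
$$\Upsilon_\alpha(\pi):=\frac{1}{1-\alpha}\log\Phi_\alpha(\pi).$$
The atoms form a compact set. By Carathéodory's theorem, the minimum is attained with $|\mathcal W|=|\mathcal X||\mathcal Y|+1$. Hölder's inequality gives $|K|\le1$ for every atom, so $\Phi_\alpha\ge1$.

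**Theorem 1 (Finite Sources).** *Let $\pi$ be a distribution on $\mathcal X\times\mathcal Y$.*

1. *For all $\alpha\in[1/2,1)$, $n\ge1$, and $\delta\ge0$,*
$$G_\alpha^\delta(\pi^{\otimes n})\ge n\Upsilon_\alpha(\pi)-\frac{2-\alpha}{1-\alpha}\,\delta.$$
2. *If $\pi$ has full support, there is $\alpha_0(\pi)<1$ such that $\overline G_\alpha(\pi)=\Upsilon_\alpha(\pi)$ for all $\alpha\in[\alpha_0(\pi),1)$.*
3. *If $\pi$ has full support and rank $\min\{|\mathcal X|,|\mathcal Y|\}\ge2$, then $\overline G_\alpha(\pi)>\Upsilon_\alpha(\pi)$ for all sufficiently small $\alpha>0$.*

We next specialize to
$$\pi=\mathrm{DSBS}(\epsilon)=\frac12\begin{bmatrix}\bar\epsilon&\epsilon\\ \epsilon&\bar\epsilon\end{bmatrix},\qquad \epsilon\in(0,1/2).$$
Put $\rho=1-2\epsilon$, $a=(1-\sqrt\rho)/2$, $b=a^2/\bar\epsilon$, and $\tau=\epsilon/\bar\epsilon$. Then $\epsilon=2a\bar a$ and $\bar\epsilon=a^2+\bar a^2$. For $\alpha\in(0,1]$, define
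$$F_\alpha:=\log(2\bar\epsilon)+2D_{1/\alpha}(a\|\epsilon). \tag{3}$$
This function is strictly decreasing in $\alpha$, and $F_1$ is the exact common information $\Gamma_\infty$ of [4, Theorem 2], in nats. Also define
$$E(\epsilon):=\sup_{\epsilon<r<\ell<2a}\min\left\{\frac{\ell-r}2\log\frac1\tau,\ \ 2D\Big(\frac\ell2\Big\|a\Big),\ \ 2D\Big(\frac r2+\bar rb\Big\|a\Big)\right\}.$$
It is positive, because $\frac r2+\bar rb-a=(r-\epsilon)(\frac12-b)>0$.

**Theorem 2 (Closed Form for DSBS).** *Let $\pi=\mathrm{DSBS}(\epsilon)$ with $\epsilon\in(0,1/2)$.*

1. *For $\alpha\in[1/2,1)$, we have $\Upsilon_\alpha(\pi)=F_\alpha$. Hence $G_\alpha(\pi^{\otimes n})\ge nF_\alpha$ for every $n$.*
2. *For every $\delta>0$ and $\alpha\in(0,1)$, we have $\limsup_n\frac1nG^\delta_\alpha(\pi^{\otimes n})\le F_\alpha$. For $\alpha\in[1/2,1)$, the limit exists and equals $F_\alpha$.*
3. *We have $\overline G_\alpha(\pi)=F_\alpha$ for all $\alpha\in[\alpha_0(\epsilon),1)$, where*
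$$\alpha_0(\epsilon):=\max\left\{\frac12,\ \frac{\log2-F_1}{\log2-F_1+E(\epsilon)}\right\}<1.$$

The interval in Statement 3 is short; for example, $\alpha_0(0.3)\approx0.995$. The next theorem shows that, for weak correlation, any such interval must be short. Define the *critical order*
$$\alpha_c:=\inf\left\{\alpha\in(0,1):\ \overline G_\beta(\pi)=F_\beta\ \text{ for all }\beta\in[\alpha,1)\right\}.$$

**Theorem 3 (Phase Transition for DSBS).** *Let $\pi=\mathrm{DSBS}(\epsilon)$ with $\epsilon\in(0,1/2)$.*

1. *For all $\alpha\in(0,1)$, $0<\lambda\le\min\{1,\frac1\alpha-1\}$, and $n\ge1$,*
$$\frac1nG_\alpha(\pi^{\otimes n})\ge\frac{\log\big(1+(\lambda\rho)^{\alpha(1+\lambda)}\big)-\alpha\lambda\log(1+\rho)}{1-\alpha}. \tag{4}$$
2. *We have $0<\alpha_c<1$, and $\alpha\mapsto\overline G_\alpha(\pi)$ is not real analytic at $\alpha_c$.*
3. *For all sufficiently small $\rho$,*
$$\frac\rho3\le1-\alpha_c\le\frac3{\log(1/\rho)}.$$
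4. *For fixed $\alpha\in(0,1)$ and $\rho\to0$, we have $F_\alpha=(1+\frac1\alpha+o(1))\rho$, whereas*
$$\frac{1-o(1)}{1-\alpha}\left(\frac{\rho}{e\log(1/\rho)}\right)^{\alpha}\le\overline G_\alpha(\pi)\le\frac{\rho^\alpha}{1-\alpha}.$$

## III. Discussion

In [4], the Rényi common information is interpreted as an approximate nonnegative rank. Theorems 2 and 3 measure how much the approximation can change the cost. For a fixed DSBS and orders just below one, exactness is asymptotically free, as it is at order one [3]. At any fixed order in $(0,1)$, however, it increases the rate by a factor $\rho^{-(1-\alpha)+o(1)}$ as $\rho\to0$. Moreover, by Statement 2 of Theorem 2, no converse that survives a small multiplicative error can give a rate above $F_\alpha$. The bound (4) escapes this restriction by using exponentially small singular values of $\pi^{\otimes n}$.

There is also a variable-length interpretation. Up to an additive constant, $H_{1/(1+t)}(W)$ is the least exponential mean codeword length with parameter $t>0$ [9]. Thus, for sufficiently small $t>0$, exact synthesis of the DSBS under this cost has rate $\log(2\bar\epsilon)+2D_{1+t}(a\|\epsilon)$.

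We leave open the value of $\alpha_c$, the value of $\overline G_\alpha$ below it, and whether Statement 2 of Theorem 1 needs full support.

## IV. Proof of Theorem 1

### A. Converse

For a matrix $\Lambda\ge0$, let $\|\Lambda\|_\pi$ be the maximum of $\langle\Lambda,K\rangle$ over the atoms of $\pi$. This definition makes sense for any nonnegative matrix $\pi$. Let $\mathcal K$ be the convex hull of the atoms. By the minimax theorem,
$$\frac1{\Phi_\alpha(\pi)}=\max_{K\in\mathcal K}\ \min_{(x,y)\in\operatorname{supp}\pi}\frac{K(x,y)}{\pi(x,y)}=\min_\Lambda\|\Lambda\|_\pi,$$
where $\Lambda\ge0$ is supported on $\operatorname{supp}\pi$ and satisfies $\langle\Lambda,\pi\rangle=1$. Equivalently,
$$\Phi_\alpha(\pi)=\max\{\langle\Lambda,\pi\rangle:\ \Lambda\ge0,\ \|\Lambda\|_\pi\le1\}. \tag{5}$$

The main step is the following lemma, proved in Appendix A.

**Lemma 1 (Tensorization).** *For $\alpha\in[1/2,1)$ and nonnegative matrices $\pi_i,\Lambda_i$,*
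$$\|\Lambda_1\otimes\Lambda_2\|_{\pi_1\otimes\pi_2}\le\|\Lambda_1\|_{\pi_1}\|\Lambda_2\|_{\pi_2}.$$

Let $\Lambda$ attain (5), and let $P=\sum_wA_w$ be feasible for $G_\alpha^\delta(\pi^{\otimes n})$, with all $A_w\ne0$. Entrywise,
$$A_w=e^{s\delta}|A_w|^\alpha\,\big(A_w/|A_w|\big)^\alpha\big(e^{-\delta}A_w\big)^s. \tag{6}$$
Since $e^{-\delta}A_w\le\pi^{\otimes n}$, the last two factors form an atom of $\pi^{\otimes n}$. Lemma 1 therefore gives
$$e^{-\delta}\Phi_\alpha(\pi)^n\le\langle\Lambda^{\otimes n},P\rangle\le e^{s\delta}\sum_w|A_w|^\alpha.$$
Taking logarithms and dividing by $s$ proves Statement 1.

### B. Achievability for Orders Near One

We first convert a sum of atoms into a code. Let $\alpha\in(0,1)$ and suppose that
$$\pi=\sum_wc_wK_w,\qquad C:=\sum_wc_w, \tag{7}$$
where $c_w>0$ and each $K_w$ is a strictly positive atom with data $(P_w,Q_w,B_w)$. Then $\mu(w,x,y):=c_wK_w(x,y)$ is a distribution with marginal $\pi$.

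A *cell* $j$ consists of a word $w^n$, a joint type for $(w^n,x^n)$, and a joint type for $(w^n,y^n)$. The pairs $z=(x^n,y^n)$ having these types form a rectangle $\mathcal R_j$. We consider only cells whose rectangle is nonempty. On $\mathcal R_j$, the product $\prod_iB_{w_i}(x_i,y_i)$ has a constant value $h_j$, and $h_j\le\pi^{\otimes n}(z)$. Let $J$ be the cell of $(W^n,X^n,Y^n)\sim\mu^{\otimes n}$.

**Lemma 2 (Rounding).** *Assume (7).*

1. *For every $\delta>0$, we have $\limsup_n\frac1nG_\alpha^\delta(\pi^{\otimes n})\le\frac1s\log C$.*
2. *Let $E>0$. Suppose that for all large $n$ there is a set $\mathcal J$ of cells such that:*

   *(a) $\mathbb P(J\notin\mathcal J)\le e^{-nE}$;*

   *(b) whenever $\mathbb P(J\in\mathcal J\mid z)>\frac12$, every $j\in\mathcal J$ with $z\in\mathcal R_j$ satisfies $h_j\le e^{-2nE}\pi^{\otimes n}(z)$.*

   *Then $s\,\overline G_\alpha(\pi)\le\max\{\log C,\ s\log|\mathcal X|-\alpha E\}$.*

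The proof is in Appendix B. To apply it, we need an exponent $E$ that stays bounded away from zero as $\alpha\uparrow1$. The next two lemmas, proved in Appendices C and D, supply one.

**Lemma 3.** *Let $\pi$ have full support. There are $\alpha_1<1$ and $\kappa>0$ such that, for every $\alpha\in[\alpha_1,1)$, some minimizer of (2) satisfies (7) and has all entries of $K_w$ and $B_w$ in $[\kappa,1]$.*

Fix this $\kappa$ and $|\mathcal W|=|\mathcal X||\mathcal Y|+1$. Let $\mathcal D$ consist of all tuples $(c_w,K_w,B_w)_{w\in\mathcal W}$ such that $K_w,B_w$ are product matrices with entries in $[\kappa,1]$, and
$$c_w\ge0,\qquad B_w\le\pi,\qquad\sum_wc_wK_w=\pi.$$
This set is compact and does not depend on $\alpha$. Each member defines $\mu$ as above. For distributions on $\mathcal W\times\mathcal X\times\mathcal Y$, write
$$d(\nu,\mu):=\|\nu_{WX}-\mu_{WX}\|_1+\|\nu_{WY}-\mu_{WY}\|_1.$$

**Lemma 4.** *Suppose that $\pi$ has full support and is not a product distribution. There is $\gamma>0$ such that, for every member of $\mathcal D$ and every distribution $R_{XY}$, the distribution $\nu=R_{XY}\mu_{W|XY}$ satisfies*
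$$d(\nu,\mu)+\mathbb E_\nu\log\frac{\pi(X,Y)}{B_W(X,Y)}\ge\gamma.$$

We now prove Statement 2. If $\pi$ is a product distribution, then $G_\alpha=0$, and Statement 1 together with $\Phi_\alpha\ge1$ gives $\Upsilon_\alpha=0$ for $\alpha\ge1/2$.

Otherwise, take $\alpha\ge\alpha_1$ and the minimizer from Lemma 3. Choose $\xi>0$ with $2\xi+3\xi\log(1/\kappa)\le\gamma/2$. Let $T$ denote the joint type of $(w^n,x^n,y^n)$. The number $d(T,\mu)$ depends only on the cell. Let $\mathcal J$ consist of the cells with $d(T,\mu)\le\xi$. The method of types and Pinsker's inequality give
$$\mathbb P(J\notin\mathcal J)\le\operatorname{poly}(n)\,e^{-n\xi^2/8}.$$

To verify (b), let $z$ have type $R$ and put $\nu=R\mu_{W|XY}$. Given $z$, the $W_i$ are independent. The random type $T$ has mean $\nu$, and each of its entries has variance at most $1/n$. For large $n$, uniformly in $z$, we thus have $d(T,\nu)\le\xi$ with conditional probability at least $1/2$. Hence $\mathbb P(J\in\mathcal J\mid z)>1/2$ implies $d(\nu,\mu)\le2\xi$.

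For such a $z$, take any $j\in\mathcal J$ with $z\in\mathcal R_j$. The resulting type satisfies $T_{XY}=\nu_{XY}$ and $d(T,\nu)\le3\xi$. Write $B_w=f_wg_w^\top$ with $\max f_w=1$, so that both factors have entries in $[\kappa,1]$. By Lemma 4,
$$\frac1n\log\frac{\pi^{\otimes n}(z)}{h_j}=\mathbb E_T\log\frac{\pi}{B_W}\ge\mathbb E_\nu\log\frac\pi{B_W}-3\xi\log\frac1\kappa\ge\frac\gamma2.$$

Lemma 2 therefore applies with $E=\min\{\gamma/4,\xi^2/9\}$, which does not depend on $\alpha$. For $\alpha$ close enough to one, $s\log|\mathcal X|-\alpha E\le0\le\log\Phi_\alpha$, and so $\overline G_\alpha\le\Upsilon_\alpha$. Statement 1 gives the reverse inequality.

### C. Failure for Orders Near Zero

We use Rotfel'd's inequality [10]. For $\beta\in(0,1]$, singular values satisfy
$$\sum_i\sigma_i(A+A')^\beta\le\sum_i\sigma_i(A)^\beta+\sum_i\sigma_i(A')^\beta. \tag{8}$$
A product matrix $A$ has at most one nonzero singular value, which is at most $|A|$. Applying (8) with $\beta=\alpha$ to an exact code gives $s\overline G_\alpha\ge\log\sum_i\sigma_i(\pi)^\alpha$. Assume without loss of generality that $\operatorname{rank}\pi=|\mathcal X|\ge2$. Then
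$$\liminf_{\alpha\downarrow0}\overline G_\alpha(\pi)\ge\log|\mathcal X|. \tag{9}$$

On the other hand, let $B^{(x)}$ have row $x$ equal to $\pi(x,\cdot)$ and every other row equal to $\pi_{\min}\pi(x,\cdot)$. These are product matrices below $\pi$, and $\sum_xB^{(x)}\ge(1+\pi_{\min}^2)\pi$. As in (6), each is an atom multiplied by a number at most one. Thus $\Phi_\alpha\le|\mathcal X|/(1+\pi_{\min}^2)$ for every $\alpha$. Comparing with (9) proves Statement 3. ∎

## V. Proof of Theorem 2

### A. Upper Bound

Let $\alpha\in(0,1)$, $p=1/\alpha$, and $\sigma=(\bar\epsilon,\epsilon)^\top$. Set
$$B_0=\frac{\sigma\sigma^\top}{2\bar\epsilon}=\frac{\bar\epsilon}2\begin{bmatrix}1&\tau\\ \tau&\tau^2\end{bmatrix}\le\pi,\qquad P_0=Q_0=\frac1Z\big(\bar a^p\bar\epsilon^{1-p},\ a^p\epsilon^{1-p}\big),$$
where $Z=e^{(p-1)D_p(a\|\epsilon)}$ is the normalizing constant. The corresponding atom is
$$K_0=e^{-sF_\alpha}\begin{bmatrix}\bar a^2&a\bar a\\ a\bar a&a^2\end{bmatrix}.$$
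Obtain $B_1$ and $K_1$ by flipping both bits. Wyner's decomposition now reads
$$\pi=\tfrac12e^{sF_\alpha}(K_0+K_1). \tag{10}$$
Hence $\Upsilon_\alpha\le F_\alpha$, and Lemma 2 gives the upper bound in Statement 2.

### B. Lower Bound

The following lemma, proved in Appendix E, gives a matching dual solution.

**Lemma 5.** *For $\alpha\in[1/2,1)$, there is $\theta\in(0,1)$ such that $\Lambda=\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}$ satisfies $\|\Lambda\|_\pi=\langle\Lambda,K_0\rangle=\langle\Lambda,K_1\rangle$.*

By (10), $\langle\Lambda,\pi\rangle=e^{sF_\alpha}\|\Lambda\|_\pi$. Thus (5) gives $\Upsilon_\alpha\ge F_\alpha$. Together with the converse in Theorem 1, this proves Statements 1 and 2.

### C. Exact Synthesis for $\alpha\ge\alpha_0(\epsilon)$

Under the distribution $\mu$ defined by (10), the variable $W$ is a uniform bit, and $X,Y$ are obtained from it by independent flips with probability $a$. Let $S\sim\mathrm{Bin}(2n,a)$ be the total number of flips in a block. It is determined by the cell, and $h_J=(\bar\epsilon/2)^n\tau^S$.

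If the two words in $z$ have Hamming distance $k$, then $\pi^{\otimes n}(z)=(\bar\epsilon/2)^n\tau^k$. Conditionally on $z$, the variable $S$ is distributed as $k+2\,\mathrm{Bin}(n-k,b)$.

Fix $\epsilon<r<r'<\ell<2a$, and let $\mathcal J$ consist of the cells with
$$n\ell\le S\le n(r+2\bar rb).$$
Chernoff's bound gives
$$\mathbb P(J\notin\mathcal J)\le e^{-2nD(\ell/2\|a)}+e^{-2nD(r/2+\bar rb\|a)}.$$
If $k\ge r'n$, the conditional mean of $S$ exceeds the upper cutoff by at least $n(r'-r)(1-2b)$. Chebyshev's inequality then gives $\mathbb P(J\in\mathcal J\mid z)\le1/2$ for large $n$. If $k<r'n$, every $j\in\mathcal J$ satisfies $h_j\le\tau^{n(\ell-r')}\pi^{\otimes n}(z)$.

Choosing $r,\ell$ nearly optimally and $r'$ close to $r$, we can apply Lemma 2 with any $E\in(0,E(\epsilon))$. Therefore
$$s\overline G_\alpha\le\max\{sF_\alpha,\ s\log2-\alpha E(\epsilon)\}.$$
For $\alpha\ge\alpha_0(\epsilon)$, the second term is at most $sF_1\le sF_\alpha$. With Statement 1, this proves Statement 3. ∎

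## VI. Proof of Theorem 3

### A. Lower Bound

Equip $\{0,1\}^n$ with the uniform measure. Let $\mathsf T_t$ be the noise operator, which multiplies Walsh characters of degree $k$ by $t^k$. The kernel of $\mathsf T_\rho$ is $4^n\pi^{\otimes n}$. An exact code therefore gives
$$\mathsf T_\rho=\sum_wp_w\,u_w\langle v_w,\cdot\rangle,$$
where $p_w=P_W(w)>0$, the inner product is that of $L^2$, and $u_w,v_w$ are the conditional densities of $X^n,Y^n$. The kernel is at most $(1+\rho)^n$, and each term has a nonnegative kernel. Hence
$$p_w\|u_w\|_\infty\|v_w\|_\infty\le(1+\rho)^n. \tag{11}$$

Multiplying on both sides by $\mathsf T_{\sqrt\lambda}$ gives
$$\mathsf T_{\lambda\rho}=\sum_wp_w\,(\mathsf T_{\sqrt\lambda}u_w)\langle\mathsf T_{\sqrt\lambda}v_w,\cdot\rangle.$$
Bonami's hypercontractive inequality [11] states that $\|\mathsf T_{\sqrt\lambda}u\|_2\le\|u\|_{1+\lambda}$ for $\lambda\in[0,1]$. For a density $u$, we also have $\|u\|_{1+\lambda}\le\|u\|_\infty^{\lambda/(1+\lambda)}$. By (11), the nonzero singular value of the $w$th term is thus at most
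$$\big(p_w(1+\rho)^{n\lambda}\big)^{1/(1+\lambda)}.$$

The singular values of $\mathsf T_{\lambda\rho}$ are $(\lambda\rho)^k$, with multiplicities $\binom nk$. Applying (8) with $\beta=\alpha(1+\lambda)\le1$ yields
$$\big(1+(\lambda\rho)^\beta\big)^n\le(1+\rho)^{n\alpha\lambda}\sum_wp_w^\alpha.$$
This is (4).

### B. Phase Transition

Theorem 2 gives $\alpha_c\le\alpha_0(\epsilon)<1$. Since $a<\epsilon$, we have $D_p(a\|\epsilon)\le\log(\bar a/\bar\epsilon)$ for all $p>1$. Consequently,
$$F_\alpha\le\log(2\bar b)<\log2\qquad\text{for all }\alpha\in(0,1).$$
By (9), $\overline G_\alpha>F_\alpha$ for small $\alpha$, so $\alpha_c>0$.

The function $F_\alpha$ is real analytic on $(0,1)$ and agrees with $\overline G_\alpha$ on $(\alpha_c,1)$. If $\overline G_\alpha$ were analytic at $\alpha_c$, they would agree on a neighborhood of $\alpha_c$. This contradicts the definition of $\alpha_c$, proving Statement 2.

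### C. Weak Correlation

Let $\rho\to0$ and put $L=\log(1/\rho)$. Since $2\bar\epsilon=1+\rho$ and $\epsilon-a=(\sqrt\rho-\rho)/2$, Taylor expansion of (3) gives
$$F_\alpha=\big(1+\tfrac1\alpha+o(1)\big)\rho, \tag{12}$$
uniformly for $\alpha$ in compact subsets of $(0,1]$.

Take $\alpha=1-3/L$ and $\lambda=1/L$ in (4). Then $\alpha(1+\lambda)=1-2/L-3/L^2$, so
$$(\lambda\rho)^{\alpha(1+\lambda)}=(e^2+o(1))\frac\rho L,\qquad\overline G_\alpha\ge\Big(\frac{e^2-1}3+o(1)\Big)\rho.$$
As $(e^2-1)/3>2$, this exceeds (12) for small $\rho$. Hence $1-\alpha_c\le3/L$.

For the other direction, take $r=3/4$ and $\ell=1-2\sqrt\rho$ in the definition of $E(\epsilon)$. We have $\frac12-b=\sqrt\rho/(1+\rho)$, and $D(u\|v)\sim2(u-v)^2$ as $u,v\to1/2$. The three terms in the minimum are therefore asymptotic to $\rho/4$, $\rho$, and $\rho/4$. For small $\rho$, it follows that
$$1-\alpha_c\ge1-\alpha_0(\epsilon)\ge\frac{(1-o(1))\rho}{4\log2}\ge\frac\rho3.$$
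This proves Statement 3.

For fixed $\alpha$, the choice $\lambda=1/L$ gives $(\lambda\rho)^{\alpha(1+\lambda)}\sim(\rho/(eL))^\alpha$. The subtracted term in (4) is $O(\rho/L)$, which is negligible in comparison. This proves the lower bound in Statement 4.

For the upper bound, $\pi-B_0$ has only one nonzero entry. Thus $\pi=B_0+(\pi-B_0)$ is a one-letter exact code with weights $1/(1+\rho)$ and $\rho/(1+\rho)$. It gives $s\overline G_\alpha\le\log(1+\rho^\alpha)\le\rho^\alpha$. ∎

## Appendix A. Proof of Lemma 1

The quantity $\|\Lambda\|_\pi$ is monotone in $\pi$. By compactness, it is continuous along decreasing sequences of matrices $\pi$. Adding a small constant to every entry, we may therefore assume that $\pi_1,\pi_2$ are strictly positive. By homogeneity, we may also assume $\|\Lambda_i\|_{\pi_i}=1$.

Let $K$ be an atom of $\pi_1\otimes\pi_2$, with data $P(x_1,x_2)$, $Q(y_1,y_2)$, and $B=fg^\top$. Define
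$$k(x_1,y_2):=\max_{x_2}\frac{f(x_1,x_2)}{\pi_2(x_2,y_2)},$$
$$B_1^{y_2}(x_1,y_1):=k(x_1,y_2)g(y_1,y_2),\qquad B_2^{x_1}(x_2,y_2):=\frac{f(x_1,x_2)}{k(x_1,y_2)},$$
with $B_2^{x_1}=0$ if $f(x_1,\cdot)=0$. For fixed $y_2$, the matrix $B_1^{y_2}$ is a product matrix, and it lies below $\pi_1$ because $B\le\pi_1\otimes\pi_2$. For fixed $x_1$, the matrix $B_2^{x_1}$ is a product matrix, and it lies below $\pi_2$ by the definition of $k$.

The product of these two expressions is $B$. Hence
$$\langle\Lambda_1\otimes\Lambda_2,K\rangle=\sum_{x_1,y_2}U(x_1,y_2)V(x_1,y_2),$$
where
$$U(x_1,y_2)=\sum_{y_1}\Lambda_1(x_1,y_1)Q(y_1,y_2)^\alpha B_1^{y_2}(x_1,y_1)^s,$$
$$V(x_1,y_2)=\sum_{x_2}\Lambda_2(x_2,y_2)P(x_1,x_2)^\alpha B_2^{x_1}(x_2,y_2)^s.$$
Only pairs with positive marginals $P(x_1)$ and $Q(y_2)$ contribute, and we restrict to these.

Fix $y_2$. For every distribution $P'$, the data $(P',Q(\cdot|y_2),B_1^{y_2})$ define an atom of $\pi_1$. Thus $\sum_{x_1}P'(x_1)^\alpha U(x_1,y_2)\le Q(y_2)^\alpha$. Maximizing over $P'$, and arguing in the same way for $V$, gives
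$$\sum_{x_1}U(x_1,y_2)^{1/s}\le Q(y_2)^{\alpha/s},\qquad\sum_{y_2}V(x_1,y_2)^{1/s}\le P(x_1)^{\alpha/s}.$$
It follows that
$$R_1:=U^{1/s}Q(y_2)^{1-\alpha/s},\qquad R_2:=V^{1/s}P(x_1)^{1-\alpha/s}$$
each have total mass at most one on the pairs $(x_1,y_2)$. Finally,
$$\sum_{x_1,y_2}UV=\sum_{x_1,y_2}\big(P(x_1)Q(y_2)\big)^{\alpha-s}R_1^sR_2^s\le1.$$
This is Hölder's inequality: the three exponents sum to one, and they are nonnegative because $\alpha\ge1/2$. ∎

## Appendix B. Proof of Lemma 2

Write $\Pi=\pi^{\otimes n}$. On $\mathcal R_j$, the products $\prod_i\mu(w_i,x_i,y_i)$ and $\prod_iP_{w_i}(x_i)Q_{w_i}(y_i)$ have constant values $m_j$ and $q_j$. They satisfy
$$m_j=\Big(\prod_ic_{w_i}\Big)q_j^\alpha h_j^s,\qquad q_j|\mathcal R_j|\le1,\qquad\Pi=\sum_jm_j\mathbf 1_{\mathcal R_j}.$$

Given a set $\mathcal J$ of cells, take independent Poisson variables $N_j$ with means $n^4m_j/h_j$. Set
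$$M=\sum_{j\in\mathcal J}m_j\mathbf 1_{\mathcal R_j},\qquad\widehat M=\sum_{j\in\mathcal J}N_j\frac{h_j}{n^4}\mathbf 1_{\mathcal R_j}.$$
Regard the $j$th term of $\widehat M$ as $N_j$ separate product matrices, and call the sum of the $\alpha$th powers of all their masses the *cost*. Its expectation is
$$n^{4s}\sum_{j\in\mathcal J}m_jh_j^{-s}|\mathcal R_j|^\alpha\le n^4(n+1)^{|\mathcal W|(|\mathcal X|+|\mathcal Y|)}C^n.$$

Let $h(z)$ be the largest $h_j$ with $j\in\mathcal J$ and $z\in\mathcal R_j$, or zero if there is none. Then $h(z)\le\Pi(z)$. The compound Poisson variable $\widehat M(z)$ has mean $M(z)$, jumps at most $h(z)/n^4$, and variance at most $h(z)\Pi(z)/n^4$. By Bernstein's inequality, the bound
$$\big|\widehat M(z)-M(z)\big|\le\tfrac1n\sqrt{h(z)\Pi(z)} \tag{13}$$
fails with probability at most $2e^{-n^2/3}$. For large $n$, a union bound and Markov's inequality give a realization that satisfies (13) for all $z$ and has cost at most $\operatorname{poly}(n)C^n$.

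For Statement 1, let $\mathcal J$ contain all cells. Then $(1-\frac1n)\Pi\le\widehat M\le(1+\frac1n)\Pi$. Normalizing $\widehat M$ gives the required code.

For Statement 2, put $\eta=e^{-nE}$ and note that $M(z)/\Pi(z)=\mathbb P(J\in\mathcal J\mid z)$. If this ratio is at most $1/2$, the right side of (13) is at most $\Pi(z)/n\le\Pi(z)-M(z)$. Otherwise, it is at most $\eta\Pi(z)$ by (b). In both cases,
$$\big|\widehat M(z)-M(z)\big|\le\eta\Pi(z)+\Pi(z)-M(z).$$
Thus $\widehat M\le(1+\eta)\Pi$. Summing over $z$ and using (a) also gives $|\widehat M|\ge1-3\eta$. The remainder
$$\Delta:=\Pi-(1-\eta)\widehat M$$
is therefore nonnegative, with $|\Delta|\le4\eta$.

Split $\Delta$ into its $|\mathcal X|^n$ rows, each of which is a product matrix. By concavity, their cost is at most $|\mathcal X|^{ns}(4\eta)^\alpha$. Together with the terms of $(1-\eta)\widehat M$, they form an exact code of cost at most
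$$\operatorname{poly}(n)C^n+|\mathcal X|^{ns}(4e^{-nE})^\alpha.$$
Taking exponential growth rates proves the claim. ∎

## Appendix C. Proof of Lemma 3

Write $p_0=\pi_{\min}$ and $L_0=p_0^{-1}\log(1/p_0)$, and assume $sL_0\le1/2$. Let $\Lambda$ attain (5). Testing it on atoms with one nonzero entry gives $\Lambda(x,y)\le\pi(x,y)^{-s}\le p_0^{-s}$. Since $\langle\Lambda,\pi\rangle\ge1$,
$$p_0\big(1-p_0^s\Lambda(x,y)\big)\le\sum_{x',y'}\pi(x',y')\big(1-p_0^s\Lambda(x',y')\big)\le1-p_0^s\le s\log\frac1{p_0}.$$
Therefore
$$e^{-2sL_0}\le1-sL_0\le p_0^s\Lambda(x,y)\le1. \tag{14}$$

For a minimizer of (2),
$$\Phi_\alpha=\sum_wc_w\ge\sum_wc_w\langle\Lambda,K_w\rangle\ge\langle\Lambda,\pi\rangle=\Phi_\alpha.$$
Because $\Lambda$ is strictly positive, $\sum_wc_wK_w=\pi$. Also, every atom with $c_w>0$ maximizes $\langle\Lambda,K\rangle$, with value one. After deleting zero terms and splitting another term if necessary, all $c_w$ are positive.

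Consider a maximizing atom with data $(P,Q,fg^\top)$, and set
$$\chi(x)=\sum_y\Lambda(x,y)Q(y)^\alpha g(y)^s>0.$$
With the other data fixed, the maximum over $P$ is $\big(\sum_xf(x)\chi(x)^{1/s}\big)^s$, attained only at $P\propto f\chi^{1/s}$. This value increases strictly with each $f(x)$, so optimality forces
$$f(x)=\min_{y:\,g(y)>0}\frac{\pi(x,y)}{g(y)}.$$
In particular, $f(x)\ge p_0f(x')$ for all $x,x'$. By (14), $P(x)\ge p_0e^{-2L_0}P(x')$, and hence $P(x)\ge p_0e^{-2L_0}/|\mathcal X|$.

The same argument applies to $g$ and $Q$. Since $B=fg^\top$ equals $\pi$ in some entry, every entry of $B$ is at least $p_0^3$. Finally, (1) gives $K(x,y)\ge\min\{P(x)Q(y),B(x,y)\}$. These lower bounds do not depend on $\alpha$, which gives the required $\kappa$. ∎

## Appendix D. Proof of Lemma 4

Both terms are nonnegative and continuous on a compact set. It suffices to show that they cannot vanish together. Suppose they do, and put $r(x,y)=R(x,y)/\pi(x,y)$, so that $\nu=r\mu$.

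Write $K_w=u_wv_w^\top$ with positive factors. For $c_w>0$, the equality $\nu_{WX}=\mu_{WX}$ says that $\sum_yr(x,y)v_w(y)=\sum_yv_w(y)$ for all $x$. Each row of $\pi$ is a linear combination of these $v_w$. Thus
$$\sum_yr(x,y)\pi(x',y)=\pi_X(x')\qquad\text{for all }x,x'. \tag{15}$$

Fix $w$ with $c_w>0$ and write $B_w=fg^\top$. Since the expectation vanishes and $K_w>0$, we have $B_w=\pi$ on the support of $r$. Put $\zeta(x)=\sum_yr(x,y)g(y)$. From $B_w\le\pi$ and (15),
$$f(x')\zeta(x)\le\pi_X(x')=f(x')\zeta(x')\qquad\text{for all }x,x'.$$
Hence $\zeta$ is constant and $f\propto\pi_X$. By symmetry, $g\propto\pi_Y$.

Scale the factors so that $g=\pi_Y$. Summing (15) over $x'$ gives $\zeta=1$, and so $f=\pi_X$. Therefore $\pi_X\pi_Y^\top\le\pi$. Both sides have mass one, so they are equal. This contradicts the assumption on $\pi$. ∎

## Appendix E. Proof of Lemma 5

Here $p=1/\alpha\in(1,2]$. Put $t_0=a/\bar a<1$, so that $\tau=2t_0/(1+t_0^2)$. Define
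$$m=\Big(\frac{t_0}\tau\Big)^{p-1}=\Big(\frac{1+t_0^2}2\Big)^{p-1},\qquad\theta=\frac{m-t_0}{1-mt_0}.$$
Since $t_0<(1+t_0^2)/2\le m<1$, we have $\theta\in(0,1)$. Thus $\Lambda$ is both entrywise positive and positive definite. Also, $(\theta+t_0)/(1+\theta t_0)=m$.

We first reduce to $B=B_0$. A product matrix $B\le\pi$ satisfies $B(0,0)B(1,1)=B(0,1)B(1,0)\le\epsilon^2/4$. Consequently,
$$B\le\frac\epsilon2\begin{bmatrix}1/\omega&1\\ 1&\omega\end{bmatrix}\le\pi,\qquad \omega=\max\{\tau,\ 2B(1,1)/\epsilon\}\in[\tau,1/\tau].$$
Replacing $B$ by this product matrix cannot decrease $\langle\Lambda,K\rangle$. For fixed $P,Q$, the resulting value is convex in $\log\omega$, so it is largest at an endpoint. The endpoints are $B_0$ and $B_1$. By symmetry, we may take $B=B_0$.

Now $K=(2\bar\epsilon)^{-s}uv^\top$, where $u=P^\alpha\sigma^s$ and $v=Q^\alpha\sigma^s$ entrywise. Positive definiteness gives $u^\top\Lambda v\le\max\{u^\top\Lambda u,v^\top\Lambda v\}$, so we may take $P=Q$. Put $t=u(1)/u(0)\in[0,\infty]$. Using $\sum_xu(x)^p\sigma(x)^{1-p}=1$, we obtain
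$$u^\top\Lambda u=\bar\epsilon^{2s}\varphi(t),\qquad\varphi(t):=\frac{1+2\theta t+t^2}{(1+\tau^{1-p}t^p)^{2/p}}.$$
Since $\tau^{1-p}>1$, we have $\varphi(1/t)\le\varphi(t)$ for $t\le1$. It remains to maximize $\varphi$ on $[0,1]$.

Differentiation shows that $\varphi'(t)$ has the sign of $\theta+t-(t/\tau)^{p-1}(1+\theta t)$. With $t=e^z$, this is the sign of
$$\psi(z):=\log\frac{\theta+e^z}{1+\theta e^z}-(p-1)(z-\log\tau).$$
Its derivative is
$$\psi'(z)=\frac{1-\theta^2}{1+\theta^2+2\theta\cosh z}-(p-1),$$
which is increasing for $z\le0$. Hence $\psi$ is convex there. Moreover, $\psi(\log t_0)=0$ and $\psi(0)=(p-1)\log\tau<0$. It follows that $\psi\ge0$ to the left of $\log t_0$, and $\psi\le0$ on $[\log t_0,0]$.

Thus $\varphi$ is maximized at $t_0$, which corresponds to $K_0$. By symmetry, $K_1$ has the same value. ∎

## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 21(2):163–179, 1975.

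[2] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," *Proc. IEEE ISIT*, pp. 161–165, 2014.

[3] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, 66(6):3366–3406, 2020.

[4] L. Yu, "Rényi common information for doubly symmetric binary sources," arXiv:2407.06132, 2024.

[5] L. Yu, "Exact common information and exact channel synthesis for correlated discrete sources," arXiv:2609.24120, 2026.

[6] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," *Found. Trends Commun. Inf. Theory*, 19(2):107–389, 2022.

[7] H. Fawzi and P. A. Parrilo, "Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank," arXiv:1404.3240, 2014.

[8] S. Hill, F. Alajaji, and T. Linder, "Communication complexity of exact sampling under Rényi information," arXiv:2506.12219, 2025.

[9] L. L. Campbell, "A coding theorem and Rényi's entropy," *Information and Control*, 8(4):423–429, 1965.

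[10] S. Yu. Rotfel'd, "Remarks on the singular numbers of a sum of completely continuous operators," *Funct. Anal. Appl.*, 1:252–253, 1967.

[11] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, 20(2):335–402, 1970.
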